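# A short proof of a risk bound for wavelet shrinkage with random design and correlated Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porto, Morettin, Percival and Aubin (2016) bounded the integrated risk of soft wavelet thresholding for a Hölder function observed at random points in Gaussian noise of known covariance. Their proof uses seven lemmas and imports two more, including the risk inequality for a single thresholded coefficient. We give a self-contained proof of about a page, with explicit constants. It rests on the fact that the error of soft thresholding is the median of three numbers. The published statement needs three amendments: a Hölder constant must be squared, nonperiodic functions need a boundary term in general, and the errors must be centered given the design, as the original proof assumes. We show that the statement is false without any one of them.

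*Key words and phrases.* Correlated noise, nonparametric regression, oracle inequality, random design, soft thresholding, wavelets.

## 1 Introduction

A basic problem in nonparametric regression is to recover a function $f$ on $[0,1]$ from noisy values at points $t_1,\dots,t_n$. Here the points may be random and the Gaussian noise may be correlated. An estimator $\hat f$ is judged by its risk

$$E\|\hat f-f\|_2^2=E\int_0^1\big(\hat f(x)-f(x)\big)^2\,dx .$$

Donoho and Johnstone (1994) analyzed wavelet thresholding for equispaced points and independent errors. Johnstone and Silverman (1997) allowed correlated errors, and Cai and Brown (1999) showed that uniformly distributed points can be handled as if they formed a grid. A different approach to random designs, through warped wavelets, is taken by Kerkyacharian and Picard (2004) and Kulik and Raimondo (2009). Theorem 1 of Porto, Morettin, Percival and Aubin (2016), referred to below as PMPA, extends the approach of Cai and Brown to arbitrary designs and error covariances.

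In this paper we give a simpler proof of that theorem, with the three necessary amendments described in Section 3. The only earlier proof we know is that of PMPA. It splits the data into four functions, controls the discretization through an auxiliary Haar expansion and Lemma 2 of Cai and Brown (1998), and conditions on the design in order to apply the Gaussian risk inequality in Lemma 4 of Cai and Brown (1999). That inequality concerns coefficients displaced by the design, so the displacement must then be extracted from the resulting bound.

We instead write the thresholding error as a median and bound it before taking expectations. The entire effect of sampling then enters as one additive perturbation, controlled by the Hölder condition and Bessel's inequality. This removes the auxiliary expansion, the displaced coefficients and both imported lemmas. It also avoids the analysis of the Gaussian risk function on which the usual proof of the imported inequality depends.

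The ingredients have close precedents. Without the perturbation, the two risk bounds behind our Lemma 1 go back to Donoho and Johnstone (1994); see also Johnstone (1998). Our Gaussian tail estimate is the standard one from that theory. Thresholding bounds that do not rely on normality are used by Delyon and Juditsky (1996) and Cai and Wang (2008), and the first inequality in (5.1) is a one-dimensional case of Lemma 4.2 of Oymak and Hassibi (2016). Comparing the design with a grid comes from Cai and Brown (1999) and PMPA. Lemma 2 is the classical vanishing-moment argument (Daubechies, 1992, Section 2.9). Our contribution is the short route to the theorem and the correction of its statement.

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2 Wavelets and wavelet shrinkage

### 2.1 Wavelets and Hölder classes

Let $\phi$ and $\psi$ be the scaling function and wavelet of an orthonormal multiresolution analysis. They are supported in $[0,N]$ and $[(1-N)/2,(1+N)/2]$, respectively, for a positive integer $N$; the Haar basis has $N=1$. Assume $\int\phi=1$ and $\int x^l\psi(x)\,dx=0$ for $l=0,\dots,r-1$.

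Write $\phi_{j,k}$ and $\psi_{j,k}$, $0\le k<2^j$, for the 1-periodizations of $2^{j/2}\phi(2^jx-k)$ and $2^{j/2}\psi(2^jx-k)$. For fixed $j_0\ge0$, the $\phi_{j_0,k}$ and the $\psi_{j,k}$ with $j\ge j_0$ form an orthonormal basis of $L_2[0,1]$. Put $d_{j,k}=\langle f,\psi_{j,k}\rangle$.

For $\alpha>0$, let $m$ be the largest integer strictly below $\alpha$, and let $s=\min(\alpha,1)$. A function $f$ on $[0,1]$ belongs to $\Lambda^\alpha(M)$ if

$$|f^{(m)}(x)-f^{(m)}(y)|\le M|x-y|^{\alpha-m}$$

and, when $\alpha>1$, also $|f'|\le M$. If $P_y$ is the Taylor polynomial of $f$ of degree $m$ at $y$, the mean value theorem and Taylor's formula give

$$|f(x)-f(y)|\le M|x-y|^s,\qquad |f(x)-P_y(x)|\le M|x-y|^\alpha. \tag{2.1}$$

We call $f$ *periodic* if it has a 1-periodic extension satisfying the same conditions on $\mathbb R$.

### 2.2 Soft thresholding

For $\lambda\ge0$, the soft threshold function is $\eta_S(x,\lambda)=\operatorname{sgn}(x)(|x|-\lambda)_+$. Equivalently,

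$$\eta_S(x,\lambda)=\operatorname{median}\{x-\lambda,\ 0,\ x+\lambda\}. \tag{2.2}$$

## 3 The risk bound for random design with correlated errors

Let $n=2^J\ge2$, and let $0\le t_{(1)}<\dots<t_{(n)}\le1$ be the ordered design, with any distribution. We observe

$$y_i=f(t_{(i)})+e_i,\qquad i=1,\dots,n, \tag{3.1}$$

where $e=(e_1,\dots,e_n)$ is a centered Gaussian vector with any covariance matrix, possibly singular. We assume that

$$E(e\mid t_{(1)},\dots,t_{(n)})=0, \tag{3.2}$$

which holds in particular when the errors are independent of the design.

Let $\tilde f$ and $R$ be the step functions equal to $y_i$ and $e_i$, respectively, on the cell $((i-1)/n,i/n]$. Set

$$\tilde r_{j_0,k}=\langle R,\phi_{j_0,k}\rangle,\qquad \sigma_{j,k}^2=\operatorname{Var}\langle R,\psi_{j,k}\rangle,\qquad \lambda_{j,k}=\sigma_{j,k}\sqrt{2\log n}.$$

Choose a cutoff $J'$ with $j_0\le J'\le J$, and let $\mathcal I=\{(j,k):j_0\le j<J',\ 0\le k<2^j\}$. The estimator of PMPA, with empirical coefficients as defined in their Lemmas 4–6, is

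$$\hat f=\sum_k\langle\tilde f,\phi_{j_0,k}\rangle\,\phi_{j_0,k}+\sum_{\mathcal I}\eta_S\big(\langle\tilde f,\psi_{j,k}\rangle,\lambda_{j,k}\big)\,\psi_{j,k}. \tag{3.3}$$

The design enters the bound only through

$$\delta_n=\frac1n\sum_{i=1}^n\Big\{\operatorname{Var}(t_{(i)})+\big[E(t_{(i)}-i/n)\big]^2\Big\}^s=\frac1n\sum_{i=1}^n\big\{E(t_{(i)}-i/n)^2\big\}^s .$$

**Theorem 1.** *Assume (3.1) and (3.2), and let $f\in\Lambda^\alpha(M)$ with $0<\alpha\le r$ and $M>0$. Then*

$$
\begin{aligned}
E\|\hat f-f\|_2^2\le{}&4M^2n^{-2s}+4M^2\delta_n+\sum_k\operatorname{Var}(\tilde r_{j_0,k})\\
&+\sum_{\mathcal I}\min\{d_{j,k}^2,\ 6\sigma_{j,k}^2\log n\}+\frac2n\sum_{\mathcal I}\sigma_{j,k}^2+\frac{C^2\,2^{-2\alpha J'}}{1-2^{-2\alpha}}+B,
\end{aligned}\tag{3.4}
$$

*where $C^2=M^2(N^{2\alpha+1}+N^2)$. The boundary term is $B=0$ if $f$ is periodic, if $N=1$, or if $\alpha\le1/2$. Otherwise $B=2M^2N^22^{-J'}$.*

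*Without (3.2), the same bound holds with $\sum_k\operatorname{Var}(\tilde r_{j_0,k})$ doubled.*

To compare this with the published result, let $\mathcal I_1$ be the set of $(j,k)\in\mathcal I$ with $6\sigma_{j,k}^2\log n<8d_{j,k}^2$, and let $\mathcal I_2=\mathcal I\setminus\mathcal I_1$. Theorem 1 of PMPA asserts that, for positive constants $C_1$, $C_{M,\psi^{(H)}}$ and $C_{M,\psi}$ independent of $n$,

$$
\begin{aligned}
E\|\hat f-f\|_2^2\le{}&20C_1n^{-2s}+\frac{40C^2_{M,\psi^{(H)}}2^{-2\alpha J}}{1-2^{-2\alpha}}+20M\delta_n+\sum_k\operatorname{Var}(\tilde r_{j_0,k})\\
&+8\sum_{\mathcal I_2}d_{j,k}^2+6\log n\sum_{\mathcal I_1}\sigma_{j,k}^2+\frac2n\sum_{\mathcal I}\sigma_{j,k}^2+\frac{C_{M,\psi}^22^{-2\alpha J'}}{1-2^{-2\alpha}}.
\end{aligned}\tag{3.5}
$$

This statement needs three amendments.

1. The factor $20M$ should be $20M^2$. The square is lost when the Hölder condition is squared in the proof of their Lemma 7.
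2. The term $B$ must be added. The coefficient decay in their Lemma 1 can fail for a nonperiodic $f$ when a periodized wavelet wraps around an endpoint.
3. The zero mean of the errors must be understood as (3.2). The proof of their Lemma 5 uses this to discard a cross term.

Theorem 1 implies the amended (3.5) term by term. Take $C_1=M^2/5$, $C_{M,\psi}=C$ and any $C_{M,\psi^{(H)}}>0$, and bound the minimum in (3.4) by its first entry on $\mathcal I_2$ and its second entry on $\mathcal I_1$. Under (3.2), this gives (3.5) exactly as printed whenever $M\le5$ and $B=0$.

The near-optimal rates follow quickly. The design is called *regular* if $t_{(i)}=i/n$, *jittered* if the $t_{(i)}$ are independent and uniform on their respective cells, and *uniform* if they are the order statistics of $n$ independent uniform variables on $[0,1]$.

**Corollary 1 (Short-memory errors).** *Under the conditions of Theorem 1, let $J'=J$, and suppose that $\sum_l|\operatorname{Cov}(e_i,e_l)|\le C_\gamma$ for all $i$ and $n$. Then, uniformly over $\Lambda^\alpha(M)$,*

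$$E\|\hat f-f\|_2^2=O\big((\log n/n)^{2\alpha/(1+2\alpha)}+\delta_n\big).$$

*For regular and jittered designs, $\delta_n$ can be omitted for every $\alpha\in(0,r]$. For the uniform design, $\delta_n\le n^{-s}$, and it can be omitted when $\alpha\ge1/2$.*

For $J'=J$ this recovers the rates in Corollaries 1–4 of PMPA. For jittered designs with $\alpha<1/2$, it improves their exponent $2\alpha/(2+2\alpha)$ to $2\alpha/(1+2\alpha)$.

The next result shows that the amendments are not a cost of the shorter proof.

**Proposition 1.** *If only two of the three amendments are made, there is an example in which (3.5) fails for all large $n$, whatever the values of its three constants.*

## 4 Summary and discussion

The theorem follows from a median identity, one Gaussian integral and the two estimates in (2.1). The thresholding step uses only the marginal law of each noise coefficient. This explains why correlation among the errors, and even dependence between errors and design, adds no work to that step.

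Like Theorem 1 of PMPA, our result concerns soft thresholding with known variances $\sigma_{j,k}^2$. We do not treat hard thresholding or estimated thresholds. If the empirical coefficients are computed by the discrete wavelet transform instead of from a step function, only the discretization term changes; see Section 5.4.

## 5 Proofs

We use the setting of Sections 2 and 3. The proof of Theorem 1 consists of the two lemmas below and Section 5.1.

**Lemma 1.** *Let $d\in\mathbb R$, let $z$ be centered normal with variance $\sigma^2\ge0$, and let $\lambda=\sigma\sqrt{2\log n}$. For any square-integrable random variable $b$, possibly dependent on $z$,*

$$E\big(\eta_S(d+b+z,\lambda)-d\big)^2\le\min\{d^2,\ 6\sigma^2\log n\}+2Eb^2+\frac{2\sigma^2}{n}.$$

**Proof.** Changing the signs of $d$, $b$ and $z$ if necessary, assume $d\ge0$. Put $w=b+z$. By (2.2), the error is

$$\Delta=\operatorname{median}\{w-\lambda,\ -d,\ w+\lambda\}.$$

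If $\Delta>0$, then $\Delta=w-\lambda$, and if $\Delta<-d$, then $\Delta=w+\lambda$. In both cases $|\Delta|=|w|-\lambda\le|w-\lambda|$. In the remaining case, $\max\{w-\lambda,-d\}\le\Delta\le0$. Hence we always have

$$\Delta^2\le(w-\lambda)^2\qquad\text{and}\qquad\Delta^2\le d^2+(|w|-\lambda)_+^2. \tag{5.1}$$

The first inequality, together with $1\le\log n+1/n$, gives

$$E\Delta^2\le2Eb^2+2E(z-\lambda)^2=2Eb^2+2\sigma^2(1+2\log n)\le2Eb^2+6\sigma^2\log n+\frac{2\sigma^2}n .$$

For the second, put $\tau=\sqrt{2\log n}$. Since $e^{-(u+\tau)^2/2}\le e^{-u^2/2}/n$ for $u\ge0$,

$$E(|z|-\lambda)_+^2=\frac{2\sigma^2}{\sqrt{2\pi}}\int_0^\infty u^2e^{-(u+\tau)^2/2}\,du\le\frac{\sigma^2}n .$$

As $(|w|-\lambda)_+\le|b|+(|z|-\lambda)_+$, we obtain $E\Delta^2\le d^2+2Eb^2+2\sigma^2/n$. ∎

**Lemma 2.** *Let $f\in\Lambda^\alpha(M)$ with $0<\alpha\le r$, and put $h=N2^{-j}$. Then $d_{j,k}^2\le M^2h^{2\alpha+1}$, except for at most $N$ values of $k$, for which $d_{j,k}^2\le M^2h$. There are no exceptions if $f$ is periodic or $N=1$.*

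**Proof.** Extend $f$ from $(0,1]$ with period 1. Then $d_{j,k}=\int_S f(x)\,2^{j/2}\psi(2^jx-k)\,dx$, where

$$S=2^{-j}\big[k+(1-N)/2,\ k+(1+N)/2\big]$$

has length $h$. For any polynomial $P$ of degree less than $r$, the vanishing moments and the Cauchy–Schwarz inequality give $d_{j,k}^2\le\int_S(f-P)^2$.

If $f$ is periodic or $S\subset[0,1]$, take $P=P_y$ with $y\in S$. Otherwise take the constant $P=f(1)$. The two bounds now follow from (2.1). The inclusion $S\subset[0,1]$ fails for at most $2\lceil(N-1)/2\rceil\le N$ values of $k$, and for none if $N=1$. ∎

### 5.1 Proof of Theorem 1

Write $\tilde f=f+D+R$, so that $D(x)=f(t_{(i)})-f(x)$ on the $i$th cell. On that cell, (2.1) gives $|D|\le M|t_{(i)}-i/n|^s+Mn^{-s}$. By Jensen's inequality,

$$E\|D\|_2^2\le2M^2\delta_n+2M^2n^{-2s}. \tag{5.2}$$

We bound the three groups of coefficients of $\hat f-f$.

A coarse coefficient equals $\langle D,\phi_{j_0,k}\rangle+\tilde r_{j_0,k}$. The first summand is a bounded function of the design and the second is linear in $e$. By (3.2) their product has mean zero, so

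$$E\langle\hat f-f,\phi_{j_0,k}\rangle^2=E\langle D,\phi_{j_0,k}\rangle^2+\operatorname{Var}(\tilde r_{j_0,k}). \tag{5.3}$$

For $(j,k)\in\mathcal I$, Lemma 1 with $b=\langle D,\psi_{j,k}\rangle$ and $z=\langle R,\psi_{j,k}\rangle$ gives

$$E\langle\hat f-f,\psi_{j,k}\rangle^2\le\min\{d_{j,k}^2,\ 6\sigma_{j,k}^2\log n\}+2E\langle D,\psi_{j,k}\rangle^2+\frac{2\sigma_{j,k}^2}n. \tag{5.4}$$

For $j\ge J'$ the coefficient is $-d_{j,k}$, and Lemma 2 gives

$$\sum_kd_{j,k}^2\le M^2N^{2\alpha+1}2^{-2\alpha j}+M^2N^22^{-j}.$$

The last term is absent if $f$ is periodic or $N=1$, and it is at most $M^2N^22^{-2\alpha j}$ if $\alpha\le1/2$. In all cases,

$$\sum_{j\ge J'}\sum_kd_{j,k}^2\le\frac{C^2\,2^{-2\alpha J'}}{1-2^{-2\alpha}}+B. \tag{5.5}$$

Sum (5.3)–(5.5) using Parseval's identity. By Bessel's inequality the terms containing $D$ total at most $2E\|D\|_2^2$, and (5.2) yields (3.4).

Without (3.2), the left side of (5.3) is at most twice the right side. The terms containing $D$ still total at most $2E\|D\|_2^2$, which proves the last assertion. ∎

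### 5.2 Proof of Corollary 1

Let $\|g\|_2=1$, and let $a_i$ be the integral of $g$ over the $i$th cell. Then $\langle R,g\rangle=\sum_ia_ie_i$, and $\sum_ia_i^2\le1/n$ by the Cauchy–Schwarz inequality. Using $|a_ia_l|\le(a_i^2+a_l^2)/2$, we get $\operatorname{Var}\langle R,g\rangle\le C_\gamma/n$. Thus, apart from the design term and the sum of minima, the right side of (3.4) is $O(n^{-2s}+n^{-1})$.

In the sum of minima, there are at most $NJ$ exceptional coefficients in the sense of Lemma 2, and they contribute $O((\log n)^2/n)$. The other coefficients at level $j$ contribute

$$O\big(\min\{2^{-2\alpha j},\ 2^j\log n/n\}\big).$$

Summing geometric series on the two sides of $2^j=(n/\log n)^{1/(1+2\alpha)}$ gives $O((\log n/n)^{2\alpha/(1+2\alpha)})$. This absorbs the preceding terms because $2\alpha/(1+2\alpha)<\min(2s,1)$.

For regular and jittered designs, $|t_{(i)}-i/n|\le1/n$, so $\delta_n\le n^{-2s}$. For the uniform design, $t_{(i)}$ has mean $i/(n+1)$ and variance at most $1/(4(n+2))$. Hence

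$$E(t_{(i)}-i/n)^2\le\frac1{4(n+2)}+\frac1{(n+1)^2}\le\frac1n,$$

and $\delta_n\le n^{-s}$. Finally, $s\ge2\alpha/(1+2\alpha)$ when $\alpha\ge1/2$. ∎

### 5.3 Proof of Proposition 1

In all three examples, $f(x)=Mx$, $\alpha=1$, $j_0=0$ and $J'=J$. Every $\sigma_{j,k}$ will be zero, so the sums over $\mathcal I$, $\mathcal I_1$ and $\mathcal I_2$ in (3.5) vanish. Noiseless observations are admitted by PMPA; see their Corollaries 5 and 6.

*Amendment 1.* Take the Haar basis, $e=0$, $t_{(i)}=i/(2n)$ and $M>20$. Then $\hat f=\tilde f$ converges to $Mx/2$ in $L_2$, so the risk tends to $M^2/12$. Since $\delta_n\to1/12$, the right side of (3.5) tends to the smaller number $20M/12$. Here $B=0$ and (3.2) holds.

*Amendment 2.* Take $M=1$, $e=0$, the regular design, and a Daubechies basis with $r\ge2$, so that $\phi$ is continuous. The right side of (3.5) is $O(n^{-2})$.

Put $\Psi(u)=\int_{-\infty}^u\psi$. If $\Psi$ vanished at every integer, the indicator of $[0,1]$ would be orthogonal in $L_2(\mathbb R)$ to all $\psi(2^jx-k)$ with $j\ge0$ and $k\in\mathbb Z$. It would then agree almost everywhere with a locally finite linear combination of integer translates of $\phi$, which is impossible because such a combination is continuous. So we may fix an integer $k$ with $\Psi(-k)\ne0$.

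For large $n$, the support of $\psi(nx-k)$ lies in $(-1,1)$, where the periodic extension of $f$ equals $x+I(x\le0)$. The vanishing moments give $d_{J,\,k\bmod n}=n^{-1/2}\Psi(-k)$. Since $\hat f$ has no component at level $J$, its risk is at least $\Psi(-k)^2/n$.

*Amendment 3.* Take $M=1$ and the Haar basis. Let $Z$ be centered normal with standard deviation $v=100$, and set

$$e_1=\dots=e_n=Z,\qquad t_{(i)}=\tfrac12\big(i/n+I(Z>0)\big).$$

Then $R\equiv Z$ and $\delta_n\le1$, so the right side of (3.5) is at most $v^2+20+o(1)$. The coarse coefficient of $\hat f-f$ is $Z+\frac12I(Z>0)+c_n$ for a deterministic $c_n$. The risk is therefore at least

$$v^2+EZ_+=v^2+v/\sqrt{2\pi}>v^2+39. \qquad ∎$$

### 5.4 Remark on the discrete wavelet transform

In the definitions of $\tilde f$ and $R$, replace the indicator of the $i$th cell by $n^{-1/2}\phi_{J,i-1}$. The empirical coefficients are then the entries of $n^{-1/2}Wy$, where $W$ is the orthogonal discrete wavelet transform. In Section 5.1, only (5.2) needs to be reconsidered.

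Extend $f$ as in Lemma 2, and put

$$A(x)=\sum_{i\in\mathbb Z}\big(f(i/n)-f(x)\big)\phi(nx-i+1),\qquad 0<x<1.$$

The standard identity $\sum_i\phi(x-i)=1$ almost everywhere (see Härdle et al., 1998) gives

$$D-A=n^{-1/2}\sum_{i=1}^n\big(f(t_{(i)})-f(i/n)\big)\phi_{J,i-1}.$$

By orthonormality, (2.1) and Jensen's inequality, $E\|D-A\|_2^2\le M^2\delta_n$. Thus (3.4) holds with $4\|A\|_2^2$ in place of $4M^2n^{-2s}$.

For almost every $x$, at most $N$ terms of $A(x)$ are nonzero, and each has $|i/n-x|\le N/n$. Only the $N-1$ indices $2-N\le i\le0$ wrap around an endpoint, and for these $|f(i/n)-f(x)|\le M$. The Cauchy–Schwarz inequality and $\int\phi^2=1$ now give

$$\|A\|_2^2\le M^2N^{2s+1}n^{-2s}+M^2N(N-1)/n,$$

where the last term can be dropped for periodic $f$.
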